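# The Limit of Exploration: When Can a Best Policy Be Certified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-confidence experiment must stop with a guarantee that its recommendation is nearly optimal. With finitely many options, enough data always provide such a guarantee. We determine when this remains true for an infinite class of personalized policies. For every countable class and every bounded nonparametric instance, we compute the exact threshold for the tolerance that can be certified from bandit feedback. Below it, no valid algorithm stops with probability exceeding its error level. Above it, one algorithm stops after $O(\log(1/\alpha))$ samples in expectation. The threshold vanishes for all outcome distributions exactly when the class is Glivenko–Cantelli. We then characterize what is gained by the asymptotic error control of Cho and Kallus (2026). If contexts have an unknown positive bounded density and the best arm is unique at each context, asymptotically correct identification with vanishing tolerance is possible if and only if the closure of the class is $\sigma$-compact. If the context law is unrestricted, the relaxation solves no additional class. In particular, no burn-in permits certification of the best unrestricted policy on a continuous context space.

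## 1 Introduction

Experiments that record individual-level contexts are often run to choose a personalized policy, such as a rule assigning drugs to patients or promotions to customers. The analyst fits the rule from a flexible class and must decide when to end the trial. Two questions arise. Can the experiment ever certify that no policy in the class is better by more than $\varepsilon$? If exact error control makes this impossible, does a long burn-in help?

For finitely many arms, fixed-confidence best arm identification (BAI) supplies such certificates. Cho and Kallus (2026) relax its error guarantee so that it need only hold as a minimum sample size diverges, and use this relaxation to handle nonparametric outcomes and general contexts. They suggest that their framework should extend to $\varepsilon$-best personalized policies with continuous contexts, and leave this open.

Finding a good policy is not the obstacle, since every countable class can be learned consistently. Stopping is harder, because it requires an upper bound on the value of all the policies that have not been found. In this work, we identify the best possible bound of this kind, and we settle for which classes the proposed extension exists.

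**Contributions.** Our results cover any countable class $\Pi$ of policies over finitely many arms. All lower bounds allow adaptive sampling.

- *An Exact Certification Threshold.* We define the box value $W(P)$ of an instance $P$, which is at least the optimal value $V^*(P)$. A policy in $\Pi$ can be certified as $\varepsilon$-best if $\varepsilon>W(P)-V^*(P)$, and cannot if $\varepsilon<W(P)-V^*(P)$.
- *Necessity of Uniform Convergence.* Every tolerance can be certified exactly when $\Pi$ obeys a uniform law of large numbers. A holdout rule then suffices, and the Rademacher complexity of $\Pi$ bounds the sample size from both sides.
- *The Power of a Burn-in.* We characterize the classes that admit asymptotic error control, as summarized below.

| Context law | Exact control at every tolerance | Asymptotic control |
|---|---|---|
| Positive bounded density with respect to $\lambda$, no ties | $\Pi$ is Glivenko–Cantelli under $\lambda$ | The closure of $\Pi$ is $\sigma$-compact |
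| Unrestricted | $\Pi$ is Glivenko–Cantelli under every law | The same condition |

**Outline.** Section 2 states the problem. Section 3 treats exact error control, and Section 4 treats asymptotic error control. Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

### 1.1 Related Works

**Best Arm and Best Policy Identification.** Garivier and Kaufmann (2016) determine the complexity of parametric BAI. Li et al. (2022) and Molitor (2026) give fixed-confidence procedures for finite policy classes, and Degenne and Serré (2026) study optimal identification rates over general models. Fixed-sample policy learning typically assumes a bound on the complexity of the class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). We assume none and ask what can be certified.

**Certificates of Optimality.** In stochastic programming, the in-sample optimum is a standard optimistic bound on the true optimum (Mak et al., 1999), and our holdout rule is of this type. The closest work to ours is Müller et al. (2025), on distribution-free bounds for the best risk of a supervised model class. They use resampling to show that a bound based on $n$ observations cannot improve on the empirical risk at a sample size much larger than $n^2$. Barber (2020) uses resampling for a related problem in binary regression. Our lower bounds in Section 3 adapt this argument. Bandit feedback changes the answer, since the full-information empirical optimum is unobservable and depends on an unidentified joint law of outcomes. The sharp threshold and the procedure attaining it are, to our knowledge, new.

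**Learnability in the Limit.** Benedek and Itai (1991) characterize uniform learnability under a known marginal by finite covers. Talagrand (1987) and van Handel (2013) describe Glivenko–Cantelli classes. Arbitrarily slow convergence was established by Devroye (1982) and Antos et al. (1999), and Bousquet et al. (2021) classify distribution-dependent learning rates. Slow rates alone do not rule out stopping, since an algorithm may wait longer on harder instances. For example, all policies on a countably infinite context space can be certified, although they can be arbitrarily slow to learn.

## 2 Problem Formulation

### 2.1 Modeling Assumptions

Contexts lie in a standard Borel space $\mathcal X$, and there are $K\ge2$ arms. In each round, the learner observes an independent context $X\sim P_X$, selects $A\in[K]$, and observes $Y\sim P_{Y|A,X}$. We call $P=(P_X,P_{Y|A,X})$ an instance and write $g(x,a)=\mathbb E[Y\mid X=x,A=a]$. A policy is a measurable map $\pi:\mathcal X\to[K]$. We set
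$$V_P(\pi)=\mathbb E\,g(X,\pi(X)),\qquad V^*(P)=\sup_{\pi\in\Pi}V_P(\pi),$$
and omit $P$ when it is clear.

**Assumption 1 (Bounded Outcomes).** Outcomes lie in $[0,1]$.

**Assumption 2 (Countable Class).** The class $\Pi=\{\pi_1,\pi_2,\dots\}$ is countable.

Assumption 2 avoids measurability issues. It covers any class whose members are pointwise limits of sequences from a countable subclass.

We study two models. The model $\mathcal P_{\rm all}$ contains every instance. For a probability law $\lambda$ on $\mathcal X$, the model $\mathcal P(\lambda)$ contains the instances for which (i) $P_X$ has a positive bounded density with respect to $\lambda$, and (ii) $g(x,\cdot)$ has a unique maximizer for almost every $x$. The bound on the density is unknown to the learner.

### 2.2 Best Policy Identification

An algorithm consists of a possibly randomized, adaptive sampling rule, a stopping time $\tau$, and a recommended policy $\hat\pi$. It is *proper* if $\hat\pi\in\Pi$. We keep correctness separate from termination.

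**Definition 1 (Exact Correctness).** An algorithm is $(\varepsilon,\alpha)$-correct on a model $\mathcal P$ if every $P\in\mathcal P$ satisfies $P(\tau<\infty,\ V(\hat\pi)<V^*-\varepsilon)\le\alpha$.

**Definition 2 (Asymptotic Correctness).** Let $\varepsilon_{t_0}\to0$ be positive tolerances. A sequence of algorithms $(\mathcal B_{t_0})_{t_0\in\mathbb N}$ is asymptotically $\alpha$-correct on $\mathcal P$ if, for every $P\in\mathcal P$, each $\mathcal B_{t_0}$ terminates almost surely and
$$\limsup_{t_0\to\infty}P\big(V(\hat\pi_{t_0})<V^*-\varepsilon_{t_0}\big)\le\alpha .$$

**Remark 1 (Why the Tolerance Vanishes).** Definition 2 is the definition of Cho and Kallus with $\varepsilon$-best answers. For a fixed tolerance it would be satisfied by stopping any consistent learner at time $t_0$. We let the tolerance vanish arbitrarily slowly and allow any burn-in. Any asymptotic confidence sequence for the regret that shrinks to zero meets the definition: stop once its bound is below $\varepsilon_{t_0}$.

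## 3 Exploration with Exact Error Control

### 3.1 The Box Value

For contexts $x_{1:m}$, let $\Pi(x_{1:m})=\{(\pi(x_1),\dots,\pi(x_m)):\pi\in\Pi\}$. A *list* is a nonempty subset of $[K]$. A *box* for $x_{1:m}$ is a product of lists $L_1\times\dots\times L_m\subseteq\Pi(x_{1:m})$. Inside a box, the class can choose each unit's arm without affecting any other unit.

To measure what this freedom could be worth, define for each list $L$
$$h(x,L,c)=c+\sum_{a\in L}\mathbb E[(Y-c)_+\mid X=x,A=a],\qquad M(x,L)=\min_{c\in[0,1]}h(x,L,c).$$
The following interpretation goes back to Lai and Robbins (1976).

**Lemma 1 (Maximal Dependence).** The quantity $M(x,L)$ is the largest value of $\mathbb E\max_{a\in L}Y(a)$ over joint laws with marginals $Y(a)\sim P_{Y|A=a,X=x}$. In particular, $\max_{a\in L}g(x,a)\le M(x,L)\le1$ and $M(x,\{a\})=g(x,a)$.

**Definition 3 (Box Value).** With the maximum taken over boxes for $x_{1:m}$, let
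$$Z_m(x_{1:m})=\max_{L_1\times\dots\times L_m}\frac1m\sum_{i=1}^mM(x_i,L_i),\qquad W(P)=\lim_{m\to\infty}\mathbb E\,Z_m(X_{1:m}).$$
The *certification threshold* is $\varepsilon^*(P)=W(P)-V^*(P)$.

Projections of boxes are boxes, so $mZ_m$ is subadditive. By Kingman's subadditive ergodic theorem, the limit exists and $Z_m\to W(P)$ almost surely. Boxes of singletons give $W(P)\ge V^*(P)$.

### 3.2 Constructing an Upper Confidence Bound

A sample may admit exponentially many assignments, so their values cannot all be estimated at once. We cover them by only $O(m)$ vectors of lists, each of which is a box on most small subsamples.

**Lemma 2 (Containers).** For every $k\ge1$ there is a constant $C(k)$, depending only on $k$ and $K$, with the following property. For every $m$ and every nonempty $S\subseteq[K]^m$, there is a family $\mathcal L$ of at most $C(k)m$ vectors of lists $\mathbf L=(L_1,\dots,L_m)$ such that:

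1. For each $s\in S$, some $\mathbf L\in\mathcal L$ has $s_i\in L_i$ for all but $m/k$ indices $i$.
2. For each $\mathbf L\in\mathcal L$ and all but a fraction $1/k$ of the tuples $(i_1,\dots,i_k)\in[m]^k$,
$$L_{i_1}\times\dots\times L_{i_k}\subseteq\{(s_{i_1},\dots,s_{i_k}):s\in S\}.$$

Lemma 2 is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). We prove it by iterating the entropy argument of Montanari (2008) and Raghavendra and Tan (2012). Property 1 will make our bound valid, and property 2 will make it sharp.

Fix a countable algebra generating the $\sigma$-field of $\mathcal X$. Let $c_1,c_2,\dots$ enumerate the maps $c(x,L)\in[0,1]\cap\mathbb Q$ that are simple functions of $x$ over this algebra. Given $m$ rounds with uniformly random arms, define
$$\hat V(\pi)=\frac Km\sum_{i=1}^m\mathbf 1[A_i=\pi(X_i)]\,Y_i,$$
$$T(\mathbf L,c)=\frac1m\sum_{i=1}^m\Big(c(X_i,L_i)+K\,\mathbf 1[A_i\in L_i]\,\big(Y_i-c(X_i,L_i)\big)_+\Big).$$

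> **Algorithm 1 (Box Certificate).** The inputs are $\varepsilon$, $\alpha$ and candidate policies $\rho_1,\rho_2,\dots$. For each power of two $m\ge\max\{2,C(1)\}$ in turn:
> 1. Let $k$ be the largest integer with $k\le m^{1/4}$ and $C(k)\le m$. Set $b=K\sqrt{\log(16m^4/\alpha)/(2m)}$.
> 2. Collect $m$ fresh rounds with uniformly random arms.
> 3. Apply Lemma 2 to $S=\Pi(X_{1:m})$ to obtain $\mathcal L$.
> 4. Set $U=\max_{\mathbf L\in\mathcal L}\min_{j\le k}T(\mathbf L,c_j)+2b+1/k$.
> 5. If some $j\le m$ has $\hat V(\rho_j)-b\ge U-\varepsilon$, stop and return $\rho_j$.

### 3.3 Theoretical Guarantees

Our first main result says that every correct algorithm must compete with $W(P)$, and that competing with $W(P)$ is enough.

**Theorem 1 (Certification Threshold).** Fix $\varepsilon>0$ and $\alpha\in(0,1)$.

(i) For every instance $P$, every algorithm that is $(\varepsilon,\alpha)$-correct on $\mathcal P(P_X)$ satisfies
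$$P\big(\tau<\infty,\ V(\hat\pi)<W(P)-\varepsilon\big)\le\alpha .$$

(ii) Algorithm 1 is $(\varepsilon,\alpha)$-correct on $\mathcal P_{\rm all}$. On every instance with $\gamma:=\sup_jV(\rho_j)-W(P)+\varepsilon>0$, it has $\mathbb E[\tau]<\infty$ and
$$\limsup_{\alpha\to0}\frac{\mathbb E[\tau]}{\log(1/\alpha)}\le\frac{300K^2}{\gamma^2}.$$

If $\varepsilon<\varepsilon^*(P)$, every proper correct algorithm therefore runs forever with probability at least $1-\alpha$. If $\varepsilon>\varepsilon^*(P)$, Algorithm 1 with $\rho_j=\pi_j$ stops in finite expected time. For unrestricted recommendations, take as candidates all policies that are simple over the fixed algebra. The threshold then becomes $W(P)-\mathbb E\max_ag(X,a)$. Since Algorithm 1 samples uniformly, adaptive sampling cannot lower either threshold.

We next determine when $\varepsilon^*$ vanishes. Call $\Pi$ *Glivenko–Cantelli* under $\nu$ if the empirical frequencies of the sets $\{x:\pi(x)=a\}$ converge almost surely to their $\nu$-probabilities, uniformly over $\pi\in\Pi$ and $a\in[K]$. For independent $X_i\sim\nu$ and independent uniform signs $\sigma_{i,a}$, let
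$$R_m(\nu)=\mathbb E\sup_{\pi\in\Pi}\frac1m\sum_{i=1}^m\sigma_{i,\pi(X_i)} .$$

> **Algorithm 2 (Holdout Certificate).** Let $m_0=\lceil32K^2\varepsilon^{-2}\log(4/\alpha)\rceil$. For $m=m_0,2m_0,4m_0,\dots$:
> 1. Collect two fresh batches of $m$ rounds with uniformly random arms, giving estimates $\hat V$ and $\hat V'$.
> 2. Let $\hat\pi$ maximize $\hat V$ over $\Pi$. If $\hat V(\hat\pi)-\hat V'(\hat\pi)\le\varepsilon/2$, stop and return $\hat\pi$.

**Theorem 2 (Sample Complexity).**

(i) Algorithm 2 is $(\varepsilon,\alpha)$-correct on $\mathcal P_{\rm all}$. If $R_m(P_X)\le\varepsilon/(8K)$ for some $m$, it terminates almost surely, and $\tau\le8\max\{m,m_0\}$ with probability at least $1-\alpha$.

(ii) Suppose $m\ge4\varepsilon^{-2}$ and $R_m(\lambda)>10\varepsilon$. Let $P$ have context law $\lambda$ and Bernoulli arms whose means lie in $[1/2,1/2+\varepsilon]$ and do not depend on the context. Every algorithm that is $(\varepsilon,\alpha)$-correct on $\mathcal P(\lambda)$ satisfies $P(\tau\le\sqrt m/2)\le\alpha+1/4$.

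**Corollary 1 (Stopping Requires Uniform Convergence).** The following are equivalent.

(a) $\Pi$ is Glivenko–Cantelli under $\lambda$.

(b) $\varepsilon^*(P)=0$ for every $P\in\mathcal P(\lambda)$.

(c) For all $\varepsilon$ and $\alpha$, some algorithm is $(\varepsilon,\alpha)$-correct and almost surely terminating on $\mathcal P(\lambda)$.

The same holds for $\mathcal P_{\rm all}$, with (a) required under every law.

## 4 Exploration with Asymptotic Error Control

A burn-in can overcome the threshold of Theorem 1, because its guarantee may take effect at an instance-dependent time. We now determine when it does so.

Identify policies that agree $\lambda$-almost everywhere. The distance $d(\pi,\pi')=\lambda(\pi\ne\pi')$ makes the set of all policies a complete separable metric space. Let $\overline\Pi$ be the closure of $\Pi$ in this space. A set is *$\sigma$-compact* if it is a countable union of compact sets.

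**Theorem 3 (The Power of a Burn-in).** Fix $\lambda$ and any positive tolerances $\varepsilon_{t_0}\to0$.

(i) If $\overline\Pi$ is $\sigma$-compact, there is a sequence of algorithms, not necessarily proper, that is asymptotically $0$-correct on $\mathcal P(\lambda)$.

(ii) Otherwise, for every sequence of algorithms that terminate almost surely on $\mathcal P(\lambda)$, there is a single $P\in\mathcal P(\lambda)$ with
$$\limsup_{t_0\to\infty}P\big(V(\hat\pi_{t_0})<V^*-\varepsilon_{t_0}\big)=1 .$$
This instance has $P_X=\lambda$ and Bernoulli outcomes, and its best arm leads by at least $1/4$ at every context.

The algorithm in (i) searches a growing finite set of policies at a predetermined sample size. Part (ii) shows that no adaptive design, confidence sequence, or stopping rule solves a class that this simple method cannot. There is no intermediate case: the best achievable limiting error is zero or one.

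The advantage of a burn-in depends on having a reference law for the contexts.

**Theorem 4 (Unrestricted Contexts).** Fix $\alpha\in(0,1)$ and any positive tolerances $\varepsilon_{t_0}\to0$. An asymptotically $\alpha$-correct sequence exists on $\mathcal P_{\rm all}$ if and only if $\Pi$ is Glivenko–Cantelli under every law. In that case, Algorithm 2 already provides exact control at every tolerance.

## 5 Examples

We take $K=2$ throughout this section.

**Unrestricted Personalization.** Let $\Pi$ contain all finite decision trees on $\mathbb R^d$ with rational splits, and let $P_X$ be atomless. The class is dense among all policies and realizes every assignment on almost every sample. Hence $W(P)=\mathbb E\,M(X,[2])$. For binary outcomes, $M(x,[2])=\min\{1,g(x,1)+g(x,2)\}$, so
$$\varepsilon^*(P)=\mathbb E\min\Big\{\min_ag(X,a),\ 1-\max_ag(X,a)\Big\}.$$
This is the sharp upper bound on the fraction of units harmed by the optimal policy relative to the other arm (Kallus, 2022). For certification, heterogeneity hidden in a continuous observed context is as costly as heterogeneity that is never observed.

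Suppose, for instance, that two arms convert at 5% and 5.1% at every context. Then $W=10.1\%$, and no valid experiment can exclude that personalization nearly doubles conversions.

A burn-in does not resolve this. The space of all policies is complete and has no totally bounded ball, so it is not $\sigma$-compact by Baire's theorem. Theorem 3(ii) applies, even to uniform contexts on $[0,1]$.

**Shallow Trees on Infinitely Many Features.** Let $\lambda$ be the law of an infinite sequence of fair bits, and let $\Pi$ contain the trees of depth at most $D$, where $D\ge1$. Single coordinates realize every assignment on almost every sample, so exact control fails. Distinct policies in $\Pi$ are at distance at least $4^{-D}$, so $\overline\Pi=\Pi$ is countable. Asymptotic control is therefore possible.

**Linear Rules on Infinitely Many Features.** Let the features be independent standard Gaussians, and let $\Pi$ contain the homogeneous linear rules with finitely many nonzero rational coefficients. The distance between two rules is proportional to their angle. Thus $\overline\Pi$ is the unit sphere of $\ell^2$, which is not $\sigma$-compact, and both guarantees fail.

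## 6 Conclusion and Future Directions

We have determined what a bandit experiment can certify about an infinite policy class. Under exact error control, the answer at each instance is given by the box value. Under asymptotic error control, it is given by $\sigma$-compactness when contexts have a reference law, and by the Glivenko–Cantelli property when they do not. Three questions remain.

- **Sharp Sample Complexity.** The threshold in Theorem 1 is exact, but its sample complexity constant is not optimized. The bounds in Theorem 2 differ by a square and by a factor of order $K$ in the tolerance.
- **Computation.** Algorithm 2 needs only a policy optimization oracle. Algorithm 1 is not computationally efficient, and its constants $C(k)$ are very large.
- **Infinite Action Sets.** Our contexts and policy classes are general, but the number of arms is finite.

These limits concern nonparametric outcome models. Structural assumptions on $g$, such as known smoothness, can permit certificates that our models rule out.

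# Appendix

## A.1 Notation

Any joint law of $(X,Y(1),\dots,Y(K))$ defines an instance: each round draws this vector, reveals $X$, and then reveals the selected outcome. The value of a policy is $\mathbb E\,Y(\pi(X))$. Mixtures of instances below are mixtures of such joint laws.

A *splitting* of $P$ is a joint law of $(X,Y(1),\dots,Y(K),J)$ in which $J$ takes finitely many values, $X\sim P_X$, and $Y(a)\mid X\sim P_{Y|A=a,X}$ for each $a$.

## A.2 Proofs

### A.2.1 Preliminary Lemmas

We use the following case of the main theorem of van Handel (2013).

**Lemma 3 (van Handel, 2013).** Suppose a countable family of measurable $\{0,1\}$-valued functions on a standard Borel space fails to be Glivenko–Cantelli under some law. Then it contains a sequence $f_1,f_2,\dots$ such that $x\mapsto(f_j(x))_{j\ge1}$ maps onto $\{0,1\}^{\mathbb N}$.

**Lemma 4 (Rademacher Averages).** The sequence $R_m(\nu)$ is nonincreasing. It tends to zero if and only if $\Pi$ is Glivenko–Cantelli under $\nu$. If $\nu\le B\lambda$, then $R_m(\nu)\le BR_m(\lambda)$.

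*Proof.* Monotonicity follows by writing an average as the mean of its leave-one-out averages.

Let $R^a_m$ be the Rademacher average of the functions $\mathbf 1[\pi(\cdot)=a]$. Jensen's inequality and subadditivity of the supremum give $\max_aR_m^a\le R_m\le\sum_aR_m^a$. A countable bounded class is Glivenko–Cantelli exactly when its Rademacher averages vanish (van der Vaart and Wellner, 1996, Sections 2.3–2.4).

Finally, retain each $X_i\sim\lambda$ with probability $B^{-1}(d\nu/d\lambda)(X_i)$. The $N$ retained points are independent with law $\nu$. Integrating out the signs of the others gives $mR_m(\lambda)\ge\mathbb E[NR_N(\nu)]\ge(m/B)R_m(\nu)$. ∎

Both lower bounds of Section 3 use a random instance $Q$, built from $P$, an integer $m$, and a finite measurable partition of $\mathcal X$:

1. Draw cells $C_1,\dots,C_m$ independently according to $P_X$.
2. Choose splittings $\Gamma_1,\dots,\Gamma_m$ of $P$ as a function of $C_{1:m}$.
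3. Given the cells, draw $J_i\sim\Gamma_i(J\in\cdot\mid X\in C_i)$ independently.
4. Set $Q_i=\Gamma_i(\cdot\mid X\in C_i,J=J_i)$ and $Q=m^{-1}\sum_iQ_i$.

**Lemma 5 (Planting).** Suppose an algorithm is $(\varepsilon,\alpha)$-correct on $\mathcal P(P_X)$. For all $n\le m$, $u\in\mathbb R$ and $\eta>0$,
$$P\Big(\tau\le n,\ V_P(\hat\pi)<u-\varepsilon-\eta-\frac nm\Big)\le\alpha+\Pr(V^*(Q)<u)+\frac{n^2}{2m}+\frac1{4m\eta^2}.$$

*Proof.* **Correctness on $Q$.** Each realization of $Q$ has a bounded context density $q$ with respect to $P_X$. Let $Q^\delta$ be its mixture, with weight $\delta$, with the instance $X\sim P_X$, $Y(a)=a/K$. Arms $a\ne a'$ tie at $x$ under $Q^\delta$ only if
$$(1-\delta)q(x)\big(g_Q(x,a)-g_Q(x,a')\big)+\delta(a-a')/K=0,$$
which holds for at most one $\delta\in(0,1)$. Hence $Q^\delta\in\mathcal P(P_X)$ for all but countably many $\delta$.

Mixing changes values by at most $\delta$ and $n$-round probabilities by at most $n\delta$. Letting $\delta\to0$ gives $Q(\tau\le n,\ V_Q(\hat\pi)<V^*(Q)-\varepsilon)\le\alpha$.

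**The transcript.** Run $n$ rounds under $Q$, continuing arbitrarily after stopping. To do so, draw independent uniform indices $I_1,\dots,I_n\in[m]$ and use a fresh draw from $Q_{I_t}$ in round $t$. The indices are distinct except with probability $n^2/(2m)$. Condition on distinct indices.

Given the cells, the labels $J_{I_t}$ are independent. After integrating them out, round $t$ has context law $P_X(\cdot\mid C_{I_t})$ and outcome law $P_{Y|A,X}$, whichever splittings were chosen. The transcript, including the algorithm's randomness, thus depends on the cells only through the visited ones. It follows that:

- the transcript has its law under $P$;
- the unvisited cells are independent of it;
- given the transcript and all cells, the unvisited labels remain independent with their original laws.

**The recommendation.** Condition also on a transcript with $\tau\le n$. For unvisited $i$, the variables $V_{Q_i}(\hat\pi)\in[0,1]$ are independent given the cells, with means $\mathbb E_P[g(X,\hat\pi(X))\mid X\in C_i]$. Since the unvisited cells are independent, these variables are uncorrelated with mean $V_P(\hat\pi)$. By Chebyshev's inequality,
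$$V_Q(\hat\pi)\le V_P(\hat\pi)+\eta+n/m$$
except with probability $1/(4m\eta^2)$. When this holds and $V^*(Q)\ge u$, the event in the lemma is an error on $Q$. Adding the exceptional probabilities proves the claim. ∎

### A.2.2 Proof of Lemma 1

Every $c$ satisfies $\max_{a\in L}Y(a)\le c+\sum_{a\in L}(Y(a)-c)_+$, so $M(x,L)$ is an upper bound.

For attainment, let $c^*=c^*(x,L)$ be the smallest $c\ge0$ with $\sum_{a\in L}\Pr(Y(a)>c)\le1$. Then $c^*\le1$ and $\sum_{a\in L}\Pr(Y(a)\ge c^*)\ge1$. By interpolation, choose $p_a\in[\Pr(Y(a)>c^*),\Pr(Y(a)\ge c^*)]$ with $\sum_{a\in L}p_a=1$.

Split the law of $Y(a)$ into an upper part of mass $p_a$ on $[c^*,1]$ and a lower part on $[0,c^*]$. Draw $J\in L$ with probabilities $p_a$. Draw $Y(J)$ from its upper part, the other outcomes in $L$ from their lower parts, and the remaining outcomes independently. The marginals are correct, and
$$Y(J)=\max_{a\in L}Y(a)=c^*+\sum_{a\in L}(Y(a)-c^*)_+ .$$
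Thus $\mathbb E\,Y(J)=h(x,L,c^*)=M(x,L)$. ∎

This construction is measurable in $x$. It defines a splitting $\Gamma^L$ with $J\in L$ and $\mathbb E[Y(J)\mid X]=M(X,L)$.

### A.2.3 Proof of Lemma 2

Set $\theta=1/(2kK)$ and $R=\lceil2k^2\theta^{-k}\log K\rceil$. Let $S'\subseteq S$ be nonempty. We construct one vector of lists that satisfies property 2 and covers a fixed fraction of $S'$.

**Conditioning.** Let $s$ be uniform on $S'$, and let $I_1,I_2,\dots$ be independent uniform indices. The conditional entropies
$$H_t=H\big(s_{I_{t+1}}\mid I_1,\dots,I_{t+1},s_{I_1},\dots,s_{I_t}\big)$$
lie in $[0,\log K]$. They are nonincreasing, because the indices are exchangeable and conditioning reduces entropy. Some $t\in\{0,k,\dots,(R-1)k\}$ therefore has $H_t-H_{t+k}\le(\log K)/R$.

Given $\omega=(I_1,\dots,I_t,s_{I_1},\dots,s_{I_t})$, the law $\nu$ of $s$ is uniform on a subset $S_\omega\subseteq S'$. Let $D(\omega)$ be the average over $[m]^k$ of
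$$\mathrm{KL}\big(\nu_{i_1,\dots,i_k}\,\big\|\,\nu_{i_1}\otimes\dots\otimes\nu_{i_k}\big),$$
where subscripts denote marginals. The chain rule gives
$$\mathbb E\,D(\omega)=kH_t-\sum_{j=0}^{k-1}H_{t+j}\le\frac{k\log K}{R}\le\frac{\theta^k}{2k}.$$
Hence $D(\omega)\le\theta^k/k$ with probability at least $1/2$.

Given the indices, at most $K^t$ patterns can be revealed. So $|S_\omega|<K^{-t}|S'|/4$ has probability at most $1/4$. We may thus fix $\omega$ with $D(\omega)\le\theta^k/k$ and $|S_\omega|\ge K^{-kR}|S'|/4$.

**The lists.** Let $L_i=\{a:\nu_i(a)\ge\theta\}$, which is nonempty. If the inclusion in property 2 fails for a tuple, the product of its marginals puts mass at least $\theta^k$ outside the support of its joint law. Its divergence is then at least $-\log(1-\theta^k)\ge\theta^k$. At most a fraction $1/k$ of tuples can therefore fail.

Under $\nu$, the expected fraction of indices with $s_i\notin L_i$ is at most $K\theta=1/(2k)$. By Markov's inequality, $\mathbf L$ covers at least half of $S_\omega$ in the sense of property 1.

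**Iteration.** Start from $S'=S$ and repeatedly remove the covered elements. Each step removes at least a fraction $K^{-kR}/8$. Since $|S|\le K^m$, the process ends within $C(k)m$ steps, where $C(k)=1+8K^{kR}\log K$. ∎

### A.2.4 Proof of Theorem 1

**Lower Bound.** Fix $n$ and $\eta\in(0,1)$. Choose $m$ so large that $\Pr(Z_m<W-\eta)$, $n/m$, $n^2/(2m)$ and $1/(4m\eta^2)$ are all at most $\eta$. Choose $N$ so that $\pi_1,\dots,\pi_N$ realize all of $\Pi(X_{1:m})$ with probability at least $1-\eta$.

Take a finite partition on whose cells these $N$ policies are constant and each $M(\cdot,L)$ varies by at most $\eta$. Write $\bar M(C,L)=\mathbb E[M(X,L)\mid X\in C]$. Given $C_{1:m}$, choose a box realized by $\pi_1,\dots,\pi_N$ that maximizes $m^{-1}\sum_i\bar M(C_i,L_i)$. This maximum is at least $W-2\eta$ with probability at least $1-2\eta$.

Construct $Q$ with $\Gamma_i=\Gamma^{L_i}$. The vector $(J_1,\dots,J_m)$ lies in the box, so one policy in $\Pi$ equals $J_i$ on $C_i$ for every $i$. Consequently,
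$$V^*(Q)\ge\frac1m\sum_i\mathbb E_{Q_i}Y(J_i).$$
Given the cells, the summands are independent, lie in $[0,1]$, and have means $\bar M(C_i,L_i)$. Chebyshev's inequality gives $\Pr(V^*(Q)<W-3\eta)\le3\eta$. By Lemma 5,
$$P\big(\tau\le n,\ V(\hat\pi)<W-\varepsilon-5\eta\big)\le\alpha+5\eta .$$
Let $\eta\to0$ and then $n\to\infty$ to obtain (i).

**Error Control.** Consider the stage of size $m$. The family $\mathcal L$ depends only on the contexts and has at most $m^2$ members. Given the contexts, $T(\mathbf L,c)$ is an average of independent variables in $[0,K]$, with mean
$$\bar T(\mathbf L,c)=\frac1m\sum_ih\big(X_i,L_i,c(X_i,L_i)\big)\ge\frac1m\sum_iM(X_i,L_i).$$
The variable $G=\max_{\pi\in\Pi}m^{-1}\sum_ig(X_i,\pi(X_i))$ has mean at least $V^*$ and bounded differences $1/m$.

Let $E_m$ be the event that all of the following hold:

- $|T(\mathbf L,c_j)-\bar T(\mathbf L,c_j)|\le b$ for all $\mathbf L\in\mathcal L$ and $j\le k$;
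- $|\hat V(\rho_j)-V(\rho_j)|\le b$ for all $j\le m$;
- $G\ge V^*-b$.

There are at most $2m^3$ conditions. The inequalities of Hoeffding and McDiarmid give $\Pr(E_m^c)\le4m^3e^{-2mb^2/K^2}=\alpha/(4m)$.

Let $\mathbf L$ cover the assignment attaining $G$. By Lemma 1 and property 1, $\bar T(\mathbf L,c)\ge G-1/k$ for every $c$. On $E_m$ we thus have $U\ge V^*$, and any policy returned at this stage is $\varepsilon$-best. Summing over stages proves correctness.

**Sharpness of the Bound.** Let $e_j(x)=\max_L\{h(x,L,c_j(x,L))-M(x,L)\}$. The function $h$ is $K$-Lipschitz in $c$, and the $c_j$ approximate $c^*$ in $L^1(P_X)$. Hence $\inf_j\mathbb E\,e_j(X)=0$.

For each $\mathbf L\in\mathcal L$, write $m^{-1}\sum_iM(X_i,L_i)$ as an average over $k$-tuples and apply property 2. This gives
$$\max_{\mathbf L}\min_{j\le k}\bar T(\mathbf L,c_j)\le\frac1k+\frac1{m^k}\sum_{i_1,\dots,i_k}Z_k(X_{i_1},\dots,X_{i_k})+\min_{j\le k}\frac1m\sum_ie_j(X_i).$$
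The middle term has mean within $k^2/m$ of $\mathbb E Z_k$. It has bounded differences $k/m$, so its variance is at most $k^2/m$. As $m\to\infty$, we have $k\to\infty$ and $k^2/m\to0$. The right side therefore converges in probability to $W$.

**Stopping Time.** There is now an $m_1$, independent of $\alpha$, such that each $m\ge m_1$ satisfies $\max_{j\le m}V(\rho_j)\ge\sup_jV(\rho_j)-\gamma/4$ and, with probability at least $7/8$,
$$\max_{\mathbf L}\min_{j\le k}\bar T(\mathbf L,c_j)+1/k\le W+\gamma/4 .$$
On this event and $E_m$, we have $U\le W+\gamma/4+3b$ and $\max_{j\le m}\hat V(\rho_j)-b\ge\sup_jV(\rho_j)-\gamma/4-2b$. The algorithm then stops if $b\le\gamma/10$.

Let $m_*\ge m_1$ be the first stage with $b\le\gamma/10$. Since $b$ decreases in $m$, each stage from $m_*$ on stops with probability at least $3/4$. The batches are independent, so
$$\mathbb E[\tau]\le2m_*+\sum_{j\ge1}4^{-j}2^jm_*=3m_* .$$
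Finally, $m_*\le(100+o(1))K^2\gamma^{-2}\log(1/\alpha)$ as $\alpha\to0$. ∎

### A.2.5 Proof of Theorem 2 and Corollary 1

**Part (i).** Consider the stage with batch size $n=2^rm_0$. Apply McDiarmid's inequality to $\max_\pi\hat V(\pi)$ and to $\sup_\pi(\hat V(\pi)-V(\pi))$, and Hoeffding's inequality to $\hat V'(\hat\pi)$ given the first batch. Each one-sided deviation of size $\varepsilon/8$ from the mean has probability at most $(\alpha/4)^{2^r}$.

Since $\mathbb E\max_\pi\hat V(\pi)\ge V^*$, outside two such events we have $\hat V(\hat\pi)\ge V^*-\varepsilon/8$ and $\hat V'(\hat\pi)\le V(\hat\pi)+\varepsilon/8$. Stopping then implies $V(\hat\pi)\ge V^*-3\varepsilon/4$. The total error is at most $\sum_{r\ge0}2(\alpha/4)^{2^r}\le\alpha$.

Symmetrization, contraction with $|Y_i|\le1$, and Jensen's inequality give
$$\mathbb E\sup_\pi\big(\hat V(\pi)-V(\pi)\big)\le2K\,\mathbb E\sup_\pi\frac1n\sum_i\sigma_{i,A_i}\mathbf 1[\pi(X_i)=A_i]\le2KR_n(P_X).$$
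For $n\ge m$ this is at most $\varepsilon/4$, so the stage stops with probability at least $1-2(\alpha/4)^{2^r}$. The first such stage ends within $8\max\{m,m_0\}$ rounds, which proves the remaining claims.

**Part (ii).** Use the splitting in which the outcomes are independent of each other and of $X$, and $J=(Y(1),\dots,Y(K))$. Use the partition generated by $\pi_1,\dots,\pi_N$. Then
$$V^*(Q)\ge F:=\max_{j\le N}\frac1m\sum_iJ_i(\pi_j(C_i)).$$
We can couple $J_i(a)\ge(1+\sigma_{i,a})/2$, so $\mathbb EF\ge1/2+5\varepsilon$ for large $N$. Bounded differences give $\operatorname{Var}F\le1/(4m)$, and hence $\Pr(V^*(Q)<1/2+4\varepsilon)\le1/16$.

Apply Lemma 5 with $u=1/2+4\varepsilon$, $\eta=\varepsilon$ and $n=\lfloor\sqrt m/2\rfloor$. Here $n/m<\varepsilon$ and every policy has $V_P\le1/2+\varepsilon$, so the event in the lemma is $\{\tau\le n\}$. Its probability is at most $\alpha+1/16+1/8+1/16$. ∎

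**Corollary 1.** Under (a), Lemma 4 and Theorem 2(i) give a proper correct algorithm that terminates on $\mathcal P(\lambda)$ for every $\varepsilon$. Theorem 1(i) then gives (b), and Theorem 1(ii) shows that (b) implies (c).

If (a) fails, choose $\varepsilon$ with $\inf_mR_m(\lambda)>10\varepsilon$, take $\alpha=1/2$, and use distinct means in Theorem 2(ii). Letting $m\to\infty$ gives $P(\tau<\infty)\le3/4$, so (c) fails. For $\mathcal P_{\rm all}$, apply the same argument to each context law. ∎

### A.2.6 Proof of Theorem 3

We write $t$ for the index $t_0$.

**Part (i).** Choose increasing compact sets $\mathcal K_t$ whose union contains $\overline\Pi$ and a countable dense set of policies. We claim that for every $P\in\mathcal P(\lambda)$, this union contains a policy of value at least $V^*$.

Let $\pi^\circ(x)=\arg\max_ag(x,a)$. If $V^*<V(\pi^\circ)$, the dense set contains such a policy, because $V$ is continuous in $d$. If $V^*=V(\pi^\circ)$, uniqueness of the maximizer forces a maximizing sequence in $\Pi$ to converge to $\pi^\circ$ in $P_X$-probability. Since $\lambda\ll P_X$, we get $\pi^\circ\in\overline\Pi$. This proves the claim.

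Let $\mathcal N_t$ be a finite $\varepsilon_t/(2t)$-net of $\mathcal K_t$. The algorithm $\mathcal B_t$ samples uniformly for $t+\lceil8K^2\varepsilon_t^{-2}\log(2t|\mathcal N_t|)\rceil$ rounds and maximizes $\hat V$ over $\mathcal N_t$. By Hoeffding's inequality, its output is within $\varepsilon_t/2$ of the best value in the net with probability at least $1-1/t$. For all large $t$, the context density is at most $t$ and $\max_{\mathcal K_t}V\ge V^*$. The best value in the net is then at least $V^*-\varepsilon_t/2$.

**Part (ii), Step 1: A Tree of Policies.** This step follows the classical argument of Hurewicz (see Kechris, 1995). Let $O$ be the union of the relatively open subsets of $\overline\Pi$ that lie in a $\sigma$-compact subset of $\overline\Pi$. By separability, $O$ itself lies in such a set. Thus $F=\overline\Pi\setminus O$ is nonempty and closed.

No ball of $F$ is totally bounded. Otherwise its closure would be compact, and the corresponding open ball of $\overline\Pi$ would lie in the union of this compact set and $O$. Its center would then belong to $O$.

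Index the nodes of a tree by finite sequences $u$ of positive integers. Start with any $\pi_\emptyset\in F$ and radius $r_\emptyset=1$. Given $(\pi_u,r_u)$, choose $\delta_u>0$ and policies $\pi_{u1},\pi_{u2},\dots\in F$ within $r_u/2$ of $\pi_u$, with pairwise distances at least $\delta_u$.

Identify each policy with its vector of arm indicators. After passing to a subsequence, $\pi_{ui}$ converges weakly in $L^2(\lambda;\mathbb R^K)$ to a simplex-valued function $w_u$. Set $r_{ui}=\min\{r_u/2,\delta_u/4,1/i\}$. Along any branch the closed balls are nested and shrink to a policy in $F$.

**Step 2: Instances.** For a simplex-valued function $w$, let $P_w$ have context law $\lambda$ and Bernoulli outcomes with means
$$g_w(x,a)=\frac{w(x,a)}2+\frac{\beta a}{4K},\qquad\beta\in(0,1).$$
For given $u$ and $x$, two distinct arms tie under $P_{w_u}$ for at most one $\beta$. The tree is countable, so we can fix $\beta$ with $P_{w_u}\in\mathcal P(\lambda)$ for all $u$.

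For $\pi\in\overline\Pi$, arm $\pi(x)$ leads by at least $1/4$ under $P_\pi$. Hence $P_\pi\in\mathcal P(\lambda)$, $V^*(P_\pi)=V_{P_\pi}(\pi)$, and
$$V^*(P_\pi)-V_{P_\pi}(\hat\pi)\ge d(\hat\pi,\pi)/4.\tag{1}$$

**Step 3: One Node.** Fix a node $u$, an algorithm, and a horizon $n$. We claim that
$$P_{\pi_{ui}}\big(\tau\le n,\ d(\hat\pi,\pi_{ui})\ge\delta_u/2\big)\longrightarrow P_{w_u}(\tau\le n)\quad\text{as }i\to\infty.\tag{2}$$
For a bounded function $\varphi$ determined by the algorithm,
$$P_w(\tau\le n)=\sum_{a_{1:n},\,y_{1:n}}\int\varphi(x_{1:n},a_{1:n},y_{1:n})\prod_{l=1}^np_w(y_l\mid x_l,a_l)\,d\lambda^n,$$
where the Bernoulli likelihood $p_w$ is affine in $w(x_l,\cdot)$. Products in separate variables of bounded, weakly convergent functions converge weakly, as can be checked on product test functions. Thus $P_{\pi_{ui}}(\tau\le n)\to P_{w_u}(\tau\le n)$.

The events $D_i=\{\tau\le n,\ d(\hat\pi,\pi_{ui})<\delta_u/2\}$ are disjoint. Their probabilities therefore tend to zero under the instance with context law $\lambda$ and fair-coin outcomes. Likelihood ratios to that instance are at most $2^n$, so $P_{\pi_{ui}}(D_i)\to0$ as well. This proves (2).

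**Step 4: Choosing a Branch.** At step $j$, let $u$ be the current node. Choose $t_j\ge j$ with $\varepsilon_{t_j}<\delta_u/16$. Since $\mathcal B_{t_j}$ terminates under $P_{w_u}$, some $n$ has $P_{w_u}(\tau\le n)>1-1/j$. By (2), we can move to a child $ui$, with $i\ge nj$, for which the left side of (2) exceeds $1-1/j$.

Let $\pi_\infty$ be the limit of the resulting branch. At step $j$, the instances $P_{\pi_\infty}$ and $P_{\pi_{ui}}$ differ only on contexts of probability at most $r_{ui}$. Their $n$-round laws are therefore within $n/i\le1/j$ in total variation. Also, $d(\pi_\infty,\pi_{ui})\le\delta_u/4$.

Under $P_{\pi_\infty}$, the output of $\mathcal B_{t_j}$ thus satisfies $d(\hat\pi,\pi_\infty)\ge\delta_u/4$ with probability at least $1-2/j$. By (1), its regret is then at least $\delta_u/16>\varepsilon_{t_j}$. ∎

### A.2.7 Proof of Theorem 4

If $\Pi$ is Glivenko–Cantelli under every law, run Algorithm 2 with tolerance $\varepsilon_{t_0}$.

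Otherwise, for some arm $a$, the functions $\mathbf 1[\pi(\cdot)=a]$ fail to be Glivenko–Cantelli under some law. Restrict attention to instances in which all other arms share one conditional outcome law. This is a two-armed problem whose policy class consists of these indicator functions. Let $f_1,f_2,\dots$ be the sequence given by Lemma 3.

Let $B_1,B_2,\dots$ enumerate the finite unions of rational intervals in $[0,1]$, and let $\xi$ be uniform on $[0,1]$. The Borel surjection $x\mapsto(f_j(x))_j$ has a universally measurable right inverse, by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). Hence there is a law $\lambda$ under which $(f_j(X))_j$ is distributed as $(\mathbf 1[\xi\in B_j])_j$.

Under this law, the closure of $\{f_j\}$ is isometric to the space of all two-armed policies on $[0,1]$. That space is complete and has no totally bounded ball, so it is not $\sigma$-compact by Baire's theorem. Closed subsets of $\sigma$-compact sets are $\sigma$-compact, so the closure of the two-armed class is not $\sigma$-compact either. Theorem 3(ii) now gives, for any sequence of terminating algorithms, an instance on which the limit superior of the error probability is one. ∎
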